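\documentclass[pre,10pt]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Sample deconvolution from symmetry:\\ the minimal number of samples for exchangeable cell types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gene expression measured in a tissue is an average over cell types present in unknown proportions. Counting unknowns suggests that unmixing $n$ cell types takes more than $n$ samples. We consider many independent genes whose expression across cell types follows an unknown exchangeable law, so that the cell types may be strongly dependent. We show that the proportions then become identifiable at $(1+o(1))\ln n/\ln\ln n$ samples. Above this threshold, almost every matrix of proportions is determined, up to labels and one common factor in its deviation from equal mixing, provided finitely many cumulant coefficients of the law are non-zero. Below it, for a dense class of smooth laws, any small change in the proportions of all but $o(n)$ cell types can be compensated so that the distribution of the data stays exactly the same. For Gaussian-distributed proportions and $n^\gamma$ samples, with any fixed $0<\gamma\le1$, we also give an algorithm that needs polynomial time and polynomially many genes, under polynomial bounds on the moments and cumulant coefficients.
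\end{abstract}

\maketitle

\section{Introduction}

A piece of tissue rarely consists of a single kind of cell. A tumour biopsy, for example, contains malignant clones together with stromal and immune cells, in proportions that differ between patients. If $p_a^\mu$ is the proportion of cell type $a$ in sample $\mu$ and $x_i^a$ is the expression of gene $i$ in that cell type, a bulk measurement returns
\begin{equation}\label{eq:model}
X_i^\mu=\sum_{a=1}^n p_a^\mu x_i^a+\xi_i^\mu ,\qquad p_a^\mu>0,\quad \sum_a p_a^\mu=1 ,
\end{equation}
for $M$ samples and $N$ genes, with residuals $\xi_i^\mu$. In sample deconvolution both factors are unknown~\cite{venet,repsilber}.

Riedel and Berg~\cite{rb} asked when fluctuations in the proportions make a reconstruction possible. By comparing the numbers of measurements and unknowns they obtained the condition $M>n$. They then analysed a Bayesian model with Gaussian priors, and left the proper choice of prior open. Guarantees based on marker genes or on the geometry of non-negative factorizations also work with at least as many samples as cell types~\cite{wang,fu}.

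Fewer samples suffice if the cell types are independent and non-Gaussian. Equation~(\ref{eq:model}) is then a problem of overcomplete independent component analysis. Already two samples determine the directions of the columns of $\mathbf p$~\cite{klr,ek,ws}, and there are efficient algorithms when $n$ is polynomial in $M$~\cite{gvx,agj}. Independence is a poor description of gene expression, however: a gene that is high, or highly variable, in some cell types tends to be so in others. For square mixing matrices, independence can be relaxed to prescribed zeros in a cumulant tensor~\cite{mz}. A dependence of known parametric form can be subtracted, as is done for Dirichlet weights in topic models~\cite{lda}.

Here we ask how many samples are needed when neither independence nor a parametric prior is available. We keep one feature of the priors used in the simulations of Ref.~\cite{rb}, namely that they treat all cell types alike. We show that this symmetry, together with a non-degeneracy condition, determines generic proportions up to unavoidable ambiguities. The number of samples required is asymptotically $\ln n/\ln\ln n$ (Theorem~\ref{thm:main}). We then give a polynomial-time algorithm for random proportions and $M\ge n^\gamma$ (Theorem~\ref{thm:alg}). These results concern the proportions. The expression levels of an individual gene remain underdetermined when $M<n$.

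A different count of unknowns explains the threshold. The cumulant of order $d$ of the data, taken across genes, has $\binom{M+d-1}{d}$ entries. A symmetric law contributes at most one unknown for each partition of $d$, hence $e^{O(\sqrt d)}$ unknowns, however large $n$ is. The entries outnumber these unknowns until $d\approx M^2$, up to logarithms. The surplus is $M^{M(1+o(1))}$, and it must pay for about $nM$ proportions. This suggests $M\ln M\approx\ln n$. To prove it, we have to show that the surplus equations have a unique solution. We also have to show that neither the higher cumulants nor the positivity of the law supplies further information.

\section{Exchangeable model for sample deconvolution}

The vectors $x_i=(x_i^1,\dots,x_i^n)$ are drawn independently from an unknown law $\pi$ on $\R^n$ with finite moments. We assume that $\pi$ is \textit{exchangeable}, that is, invariant under permutations of the cell types. The residuals are independent centred Gaussians of unknown variance $\sigma_\xi^2\ge0$, independent of the $x_i$. As $N\to\infty$ the data reveal the law of $X=\mathbf p x+\xi\in\R^M$.

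Write $p_a^\mu=1/n+v_a^\mu$. The rows of $\mathbf v$ sum to zero, and we denote its columns by $v_a$. Two changes of $\mathbf v$ cannot be detected. We may permute its columns. We may also multiply it by a number $c\neq0$ and divide the deviations of each $x_i$ from its mean over cell types by $c$. Matrices $\mathbf p$ related by these operations are called \textit{equivalent}.

The moment $\E\ip{u}{x}^d$ is a symmetric polynomial in $u\in\R^n$. For $d\le n$ it has a unique expression in the power sums $s_j(u)=\sum_a u_a^j$,
\begin{equation}\label{eq:kappa}
\E\ip{u}{x}^d=\kappa_d\,s_d(u)+\text{polynomial in }s_1,\dots,s_{d-1}.
\end{equation}
The coefficient $\kappa_d$ is the mean of Fisher's $d$th $k$-statistic of $x^1,\dots,x^n$, and it is linear in $\pi$. We call $\pi$ \textit{regular} if $\kappa_d\ne0$ for $2\le d\le\ln^2n$.

For example, let each gene have its own random distribution, from which its $n$ levels are drawn independently. Then $\kappa_d$ is the average $d$th cumulant of that distribution. Non-constant, non-negative, infinitely divisible distributions have positive cumulants. Thus any gene-dependent choice of gamma, Poisson or negative binomial distributions is regular, as long as the moments are finite. A Gaussian law is not regular, and for it the data depend on $\mathbf p$ only through $\mathbf p\mathbf p^{\mathsf T}$.

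For the converse we call $\pi$ \textit{flexible} if $\pi=(1-\delta)\pi_1+\delta\pi_0$ for some $0<\delta<1$, where
\begin{itemize}
\item $\pi_1$ is exchangeable, with a smooth density compactly supported in the interior of a cube $\Omega=[\alpha,\beta]^n$;
\item $\pi_0$ is spherically symmetric about a multiple of $\one=(1,\dots,1)$, with a density bounded away from zero on $\Omega$.
\end{itemize}
Taking $\pi_0$ Gaussian and $\delta$ small shows that smooth flexible laws are dense, in total variation, among exchangeable laws with a density. There are also regular flexible laws with bounded positive expression levels. To obtain one, let $\pi_1$ be a product of smooth, compactly supported approximations to an exponential distribution, shifted and rescaled into a small cube about $\one$. Let $\pi_0$ be uniform on the ball of radius $1/2$ about $\one$, and take $\delta$ small.

\begin{theorem}\label{thm:main}
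There is a constant $C$ such that the following holds for all large $n$, with $\epsilon_n=C\ln\ln\ln n/\ln\ln n$.

(a) Let $M\ge(1+\epsilon_n)\ln n/\ln\ln n$. For almost every $\mathbf p$, every regular $\pi$ and every $\sigma_\xi$, any exchangeable model $(\mathbf p',\pi',\sigma'_\xi)$ giving the same law of $X$ has $\mathbf p'$ equivalent to $\mathbf p$. For such a fixed model, $\mathbf v/\|\mathbf v\|$ can be estimated up to sign and labels with error $O_P(N^{-1/2})$.

(b) Let $M\le(1-\epsilon_n)\ln n/\ln\ln n$. There is $n_0\le n^{1-\epsilon_n/2}$ with the following property, for almost every $\mathbf p$ and every flexible $\pi$. Any sufficiently small change of the last $n-n_0$ columns of $\mathbf p$ can be completed to a matrix of proportions $\mathbf p'$ for which some exchangeable $\pi'$ gives exactly the same law of $X$, with the same $\sigma_\xi$. The law $\pi'$ has the same support as $\pi$ and is regular if $\pi$ is.
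\end{theorem}

``Almost every'' refers to Lebesgue measure. In (a) the competing model need be neither generic nor regular. In (b) the indistinguishable matrices form a family with $M(n-n_0)$ free parameters, whereas an equivalence class has only one.

\section{Cumulants and reconstruction above the threshold}

For $t\in\R^M$ define the forms (homogeneous polynomials)
\begin{equation}
t_0=\ip{\one}{t}/\sqrt M,\qquad \omega(t)=|t|^2,\qquad Q_d(t)=\sum_a\ip{v_a}{t}^d .
\end{equation}
Note that $Q_1=0$. A cumulant differs from the moment of the same order by products of lower moments. Substituting $u=\mathbf p^{\mathsf T}t$ in (\ref{eq:kappa}), we find that the $d$th cumulant of $\ip tX$ is
\begin{equation}\label{eq:cum}
C_d(t)=\kappa_dQ_d(t)+\text{polynomial in }t_0,Q_2,\dots,Q_{d-1}+\delta_{d2}\,\sigma_\xi^2\,\omega(t),\qquad 2\le d\le n .
\end{equation}
The polynomial is unknown, so $Q_d$ cannot be read off. But the system is triangular. Let $A_d(\mathbf v)$ be the space of forms of degree $d$ in the algebra generated by $t_0,\omega,Q_2,Q_3,\dots$. If $\kappa_2,\dots,\kappa_d\ne0$, then $A_d(\mathbf v)$ is also spanned by the products of $t_0,\omega,C_2,\dots,C_d$ of degree $d$. The data therefore determine this space, which does not depend on $\pi$.

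We first reduce the recovery of $\mathbf v$ from these spaces to a question of linear independence. For an $m\times n$ matrix $\mathbf w$ with zero row sums, define $\omega$ and $Q_d$ in $m$ variables in the same way. Let $B_d(\mathbf w)$ be the span of their products of degree $d$. We call $(m,n,D)$ \textit{rigid} if for generic $\mathbf w$:
\begin{itemize}
\item[(R1)] the products of $\omega,Q_2,Q_3,\dots$ of degree at most $D+1$ are linearly independent;
\item[(R2)] the $mn$ forms $t_\mu\ip{w_a}{t}^{D-1}$, together with the products of degree $D$ other than $Q_D$, are linearly independent.
\end{itemize}
Each condition says that some minor, a polynomial in $\mathbf w$ with rational coefficients, is non-zero. It therefore suffices to verify each at one complex matrix. Condition (R2) gives
\begin{equation}\label{eq:rigid}
\sum_a\ip{z_a}{t}\ip{w_a}{t}^{D-1}\in B_D(\mathbf w)\quad\Longrightarrow\quad \mathbf z\text{ is a multiple of }\mathbf w .
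\end{equation}

\begin{lemma}\label{lem:unique}
Let $(m,n,D)$ be rigid, with $m\ge2$ and $3\le D<n$, and let $M\ge m+2$. Then the conclusions of Theorem~\ref{thm:main}(a) hold for almost every $\mathbf p$ and every $\pi$ with $\kappa_2,\dots,\kappa_{D+1}\ne0$.
\end{lemma}

The proof counts transcendence degrees, as in the theory of orbit recovery~\cite{bandeira}, and uses a spare sample to pass from finitely many solutions to one.

\medskip\pf Choose orthonormal coordinates $t_0,\dots,t_{M-1}$. In these coordinates $\mathbf v$ has rows $v^0,\dots,v^{M-1}$ in $H=\one^\perp\subset\R^n$. For almost every $\mathbf p$ the first $n-1$ entries of all these rows are algebraically independent over $\Q$, and we assume this.

\textit{The algebras agree.} The products of $t_0,\omega,Q_2,\dots$ of degree at most $D+1$ are independent. Indeed, given a relation, divide it by the lowest power of $t_0$ that occurs, restrict to $m$ of the other coordinates, and apply (R1). Equation~(\ref{eq:cum}) for the two models gives $A_d(\mathbf v)\subseteq A_d(\mathbf v')$. The first space has the largest possible dimension, so
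\begin{equation}\label{eq:same}
A_d(\mathbf v)=A_d(\mathbf v'),\qquad d\le D+1 .
\end{equation}
On $t_0=0$ this yields $Q_2'=cQ_2+c'\omega$ and $Q_3'=c_3Q_3$, with $c,c_3\ne0$. Rescale $\mathbf v'$ so that $c=\pm1$. Then
\begin{equation}\label{eq:gram}
\ip{v'^\mu}{v'^\nu}=c\,\ip{v^\mu}{v^\nu},\qquad 1\le\mu<\nu\le M-1 .
\end{equation}

\textit{Any $m$ rows determine their counterparts algebraically.} Let $S\subset\{1,\dots,M-1\}$ have size $m$, and let $\mathbf w,\mathbf w'$ consist of the rows of $\mathbf v,\mathbf v'$ in $S$. Restricting (\ref{eq:same}) gives $B_D(\mathbf w)=B_D(\mathbf w')$. Let $\mathbb K$ be the field generated by the coefficients of the reduced echelon basis of this space. It is contained in $\Q(\mathbf w)$, and also in the field $\mathbb K'$ generated by the ratios of entries of $\mathbf w'$.

A derivation $\partial$ of $\Q(\mathbf w)$ that vanishes on $\mathbb K$, acting on coefficients, maps $Q_D$ into $B_D(\mathbf w)$. By (\ref{eq:rigid}), $\partial\mathbf w$ is a multiple of $\mathbf w$. These derivations thus form a space of dimension at most one, so $\mathbb K$ has transcendence degree at least $m(n-1)-1$. That of $\mathbb K'$ is at most $m(n-1)-1$. Hence $\mathbb K'$ is algebraic over $\mathbb K$. Equation~(\ref{eq:gram}) fixes the scale up to sign, so all entries of $\mathbf w'$ are algebraic over $\Q(\mathbf w)$.

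\textit{The dependence is a permutation.} The partial derivatives with respect to the free entries of $v^1,\dots,v^{M-1}$ extend uniquely to commuting derivations on the real numbers algebraic over these entries. For $\nu\ne\mu$ we can choose $S$ containing $\mu$ but not $\nu$. Therefore $v'^\mu$ has zero derivative with respect to $v^\nu$. Let $J_\mu:H\to H$ be its Jacobian with respect to $v^\mu$. Differentiating (\ref{eq:gram}) once and twice gives
\[
J_\mu^{\mathsf T}v'^\nu=c\,v^\nu,\qquad J_\mu^{\mathsf T}J_\nu=c\,I\qquad(\mu\ne\nu).
\]
There are at least three indices, so all $J_\mu$ equal one real map $J$. Then $c=1$, $J$ is orthogonal, and $v'^\nu=Jv^\nu$.

Since $J=J_1=J_2$, all derivatives of $J$ vanish. The same is true of $c_3=s_3(v'^1)/s_3(v^1)=s_3(v'^2)/s_3(v^2)$. Thus $c_3$ and the entries of $J$ are algebraic numbers. As $v^1$ is generic, $s_3(Ju)=c_3s_3(u)$ for all $u\in H$.

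A critical point of $s_3$ on the unit sphere of $H$ has only two distinct coordinate values. If $j$ coordinates are positive, then $s_3=(n-2j)/\sqrt{nj(n-j)}$ there. The maxima are therefore the normalized vectors $e_a-\one/n$. It follows that $c_3=\pm1$ and that $c_3J$ permutes the coordinates. After a change of sign and labels, $v'^\mu=v^\mu$ for all $\mu\ge1$.

\textit{The remaining row.} The form $Q'_{D+1}-Q_{D+1}$ lies in $A_{D+1}(\mathbf v)$ and vanishes on $t_0=0$. By (R1) it belongs to $t_0A_D(\mathbf v)$. Dividing by $t_0$ and restricting to the coordinates in $S$ gives
\[
\sum_a(v'^0_a-v^0_a)\ip{w_a}{t}^D\in B_D(\mathbf w).
\]
By (\ref{eq:rigid}) the differences $v'^0_a-v^0_a$ are all equal. They sum to zero, so they vanish. This proves equivalence.

\textit{Estimation.} Let $U$ be the set of unit-norm $\mathbf v$ for which the products of $t_0,\omega,Q_2,\dots$ of degree at most $D+1$ are independent. Let $\Pi(\mathbf v)$ be the list of orthogonal projectors onto $A_d(\mathbf v)$, $d\le D+1$. This is a bounded, smooth, semialgebraic map on $U$. We have shown that the fibre through almost every $\mathbf v$ consists of the relabellings of $\pm\mathbf v$. Hence $\Pi$ is an immersion almost everywhere.

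The frontier of the graph of $\Pi$ has smaller dimension than the graph~\cite{bcr}. So for almost every $\mathbf v$, the value $\Pi(\mathbf v)$ is not a limit of values of $\Pi$ along a sequence tending to the boundary of $U$. By compactness, the distance from any $\mathbf v'\in U$ to the fibre of such a $\mathbf v$ is at most a constant times $\|\Pi(\mathbf v')-\Pi(\mathbf v)\|$. The empirical cumulants give an estimate $\hat\Pi=\Pi(\mathbf v)+O_P(N^{-1/2})$. Minimizing $\|\Pi(\mathbf v')-\hat\Pi\|$ to within $1/N$ gives the estimator. \eop

To verify rigidity we use the Alexander--Hirschowitz theorem~\cite{ah} in the following form. If $m\ge6$, $D\ge3$ and $mn\le\binom{m+D-1}{D}$, then the forms $t_\mu\ip{w_a}{t}^{D-1}$ are independent for generic $w_1,\dots,w_n\in\mathbb C^m$. When $n>m$, generic vectors can be multiplied by non-zero scalars so that they sum to zero. The theorem thus also holds under our constraint on the row sums.

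This already gives an explicit range. For $D=3$ the only product of degree $D$ is $Q_3$, so (R2) is the theorem just quoted. For (R1), note that $Q_3\ne0$ generically, and that $\omega,Q_2,Q_4$ are algebraically independent when the columns are $\pm e_1,\pm e_2,0,\dots,0$. Lemma~\ref{lem:unique} therefore applies whenever $8\le M\le n\le M(M-1)/6$ and $\kappa_2\kappa_3\kappa_4\ne0$. The $30$ samples simulated in Ref.~\cite{rb} thus suffice in principle for $145$ cell types. To reach the threshold we need much larger $D$.

\begin{lemma}\label{lem:rigid}
Let $D\ge3$ and let $h$ be a positive integer with $h^2>2(D+1)\log_2(D+1)$. Suppose that, for $i=1,2$,
\[
2h+1\le m_i<n_i,\qquad 2^h(D+2)^3\le n_i\le\frac1{m_i}\binom{m_i+D-1}{D}.
\]
Then $(m_1+m_2,\,n_1+n_2,\,D)$ is rigid.
\end{lemma}

\pf We first prove (R1) for any $m\ge2h+1$ and $n\ge2^h(D+2)^3$. Put $r=2\lfloor(D+1)/h\rfloor$, so that $(D+1)^r<2^h$. By the greedy Gilbert--Varshamov construction there are vectors $b_j\in\{0,1\}^h$, $h<j\le D+1$, any $r$ or fewer of which are independent modulo $2$, hence over $\Q$. Name $2h+1$ of the variables $y_0,\dots,y_h,z_1,\dots,z_h$, and set
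\[
f_j=y_j^{\,j}\quad(2\le j\le h),\qquad f_j=y_0^{\,j-|b_j|}z^{b_j}\quad(h<j\le D+1).
\]
Two products of $y_1^2,f_2,f_3,\dots$ of degree at most $D+1$ involve at most $r$ indices $j>h$ between them. If they are equal, the exponents of $z$ show that they have the same factors with $j>h$. The exponents of $y_1,\dots,y_h$ do the same for the other factors. Distinct products are thus distinct monomials.

Next we realize the $f_j$, $j\le D+1$, as power sums. A monomial $\prod t_i^{a_i}$ of degree $j$ is proportional to the average of $(\prod\zeta_i)(\sum\zeta_it_i)^j$ over all roots of unity with $\zeta_i^{a_i+1}=1$ (compare~\cite{ccg}). So $f_j$ is a sum of at most $2^h(D+2)$ terms $\ip{w}{t}^j$ with complex $w$. By Newton's identities there are complex $c_1,\dots,c_{D+1}$ with $\sum_ic_i^{\,d}=\delta_{dj}$ for $1\le d\le D+1$. For each term include the $D+1$ columns $c_iw$, and fill up with zero columns. Then $Q_1=0$ and $Q_j=f_j$. Finally, independence persists when $y_1^2$ is perturbed to a non-degenerate quadratic form, and a linear change of variables turns that form into $\omega$. This proves (R1).

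For (R2) take $\mathbf w$ block diagonal, with generic blocks of sizes $m_i\times n_i$ and zero row sums, and split the variables as $t=(t',t'')$. Each generator $\omega,Q_2,\dots$ is the sum of the corresponding generators of the two blocks. We write this as $g=g'+g''$. Consider a relation
\[
F(g'+g'')+\sum_a\ip{z_a}{t}\ip{w_a}{t}^{D-1}=0,
\]
where the polynomial $F$ has weighted degree $D$ and no linear term. All terms of $F(g'+g'')-F(g')-F(g'')$ have degree at least two in both $t'$ and $t''$. No other term of the relation has this property, so this difference vanishes. By (R1) for each block, it vanishes identically as a polynomial in $g'$ and $g''$. An additive polynomial is linear, so $F=0$.

The remaining sum splits into parts of bidegrees $(D,0)$, $(D-1,1)$, $(1,D-1)$ and $(0,D)$. Within each block the forms $t_\mu\ip{w_a}{t}^{D-1}$ are independent by the Alexander--Hirschowitz theorem, and hence so are the forms $\ip{w_a}{t}^{D-1}$. Thus $\mathbf z=0$. \eop

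\noindent\textit{Proof of Theorem~\ref{thm:main}(a).} Put $L=\ln n$, $\ell=\ln L$ and $D=\lfloor L^2/\ell^5\rfloor$. The smallest admissible $h$ is $O(L/\ell^2)$. Take
\[
m_1=2h+1,\quad n_1=2^h(D+2)^3,\quad m_2=1+\Big\lceil\frac{L+\ell}{\ell-6\ln\ell}\Big\rceil,\quad n_2=n-n_1 .
\]
We use $\binom{m+D-1}{D}\ge(D/m)^{m-1}$. For the first block this exceeds $m_1n_1$, since $D/h\to\infty$ and $h\gg\ln D$. For the second, $m_2\le L$ gives $\ln(D/m_2)\ge\ell-6\ln\ell$, so the bound is at least $nL\ge m_2n_2$. The other hypotheses of Lemma~\ref{lem:rigid} hold for large $n$, since $n_1=n^{o(1)}$ and $h=o(m_2)$. Moreover $D+1\le L^2$ and
\[
m_1+m_2+2=\frac L\ell\Big(1+O\Big(\frac{\ln\ell}{\ell}\Big)\Big).
\]
Lemma~\ref{lem:unique} completes the proof. \eop

\section{Indistinguishable mixtures below the threshold}

The converse rests on the fact that, beyond degree roughly $M^2$, every form is a polynomial in the $Q_d$. A cumulant of such an order can then be explained by the unknown law, whatever its value. The growth of algebras generated by generic forms has been studied for generators of equal degree~\cite{bc}. Here we have only one generator in each degree.

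\begin{lemma}\label{lem:full}
There is $D=O(M^2\ln^4(2M))$ such that generic forms $f_2,\dots,f_D$ in $M$ variables, with $\deg f_j=j$, generate an algebra containing every form of degree at least $D$.
\end{lemma}

\pf It suffices to span the degrees $D,\dots,2D-1$, which is a Zariski open condition. The rank of an integer matrix is at least its rank modulo $2$. So it is enough to construct one example over the field with two elements, with generators of distinct degrees between $2$ and $D$. Denote the algebra they generate by $\mathcal A$. Let $h\ge2$ be minimal with $E:=2^h\ge M(h+1)^3$, and put $D=(7+3h)ME$.

\textit{High powers.} Let $\Lambda=\{0,1,2,4,\dots,2^{h-1}\}$. Choose integers $2\le a_i\le M(h+1)^2+1$, $i=1,\dots,M$, such that the sets $a_i+\Lambda$ are disjoint. This is possible because each choice excludes at most $(h+1)^2$ later values. Take the generators $t_i^{a_i+\lambda}$, $\lambda\in\Lambda$. Their degrees are distinct and at most $E$. Any $e\ge E$ can be written as $qa_i+r$ with $q\ge h$ and $0\le r<a_i<2^h$. The binary expansion of $r$ then shows that $t_i^e\in\mathcal A$.

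For $0\le b\le h$, let $T_b$ be the algebra spanned by the monomials in which every exponent is either divisible by $2^b$ or at least $E$. Then $T_h\subseteq\mathcal A$, and $T_0$ is the whole polynomial ring. Put $D_b=(7+3(h-b))ME$. By descending induction on $b$, we add generators so that $\mathcal A$ contains all forms in $T_b$ of degree at least $D_b$.

\textit{The generators for one binary digit.} Fix $b<h$ and write $y_i=t_i^{2^b}$. Add
\[
g_r=\sum_{i=1}^M G_{ri}\,y_i\quad(2\le r\le2M),\qquad 
G_{ri}=\begin{cases}t_{r-i}^{\,e_r}&1\le r-i\le M,\\0&\text{otherwise.}\end{cases}
\]
Over all $b$ there are $h(2M-1)\le E$ such generators. We choose the $e_r$ so that their degrees are distinct elements of $(2E,3E]$. Then $E\le e_r\le3E$, and the entries of $G$ lie in $T_{b+1}$.

We claim that the ideal of $T_{b+1}$ generated by the maximal minors of $G$ contains every monomial $t^\alpha\in T_{b+1}$ of degree at least $7ME$. This adapts a classical property of banded matrices~\cite{bv}. Given $1\le j_1\le\dots\le j_M\le M$, take the rows $r_i=j_i+i$. The diagonal term of this minor is $\prod_it_{j_i}^{e_{r_i}}$. Every other term is lexicographically larger, for the order $t_1>t_2>\cdots$. Indeed, at the first row $r_i$ where a permutation leaves the diagonal, it picks a variable of index less than $j_i$, whereas the remaining diagonal factors have indices at least $j_i$.

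If $\alpha_j\ge E$, we can remove $\lfloor(\alpha_j-E)/3E\rfloor$ powers of $t_j$, each of degree at most $3E$, from $t^\alpha$ and stay in $T_{b+1}$. In total we can remove at least $(|\alpha|-4ME)/3E\ge M$ such powers. So $t^\alpha$ is a diagonal term times a monomial of $T_{b+1}$. Modulo the ideal, it is therefore a sum of lexicographically larger monomials of $T_{b+1}$ of the same degree. The claim follows by induction on the order.

\textit{The induction step.} Every monomial of $T_b$ has the form $c\,y_I$, where $c\in T_{b+1}$ and $y_I=\prod_{i\in I}y_i$. We show by induction on $|I|$ that each such form of degree at least $D_b$ lies in $\mathcal A$. Write $\equiv$ for equality modulo $T_{b+1}$-combinations of the $y_{I'}$ with $|I'|<|I|$.

Let $G'$ be a maximal square submatrix of $G$, and let $K$ be a set of $|I|$ of its rows. We have $y_i^2\in T_{b+1}$, and permanents equal determinants modulo $2$. Hence
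\[
g_K:=\prod_{r\in K}g_r\equiv\sum_{|I'|=|I|}\det(G'_{K,I'})\,y_{I'} .
\]
Laplace expansion now gives
\[
\det(G')\,y_I\equiv\sum_K\det(G'_{K^c,I^c})\,g_K .
\]
Since $\deg c\ge D_b-ME\ge7ME$, the claim applies to $c$. Thus $c\,y_I\equiv\sum_Kc_Kg_K$, where the $c_K\in T_{b+1}$ are forms of degree at least $D_b-3ME=D_{b+1}$. They lie in $\mathcal A$ by the induction on $b$. The omitted terms have the same degree as $c\,y_I$, and lie in $\mathcal A$ by the induction on $|I|$. At $b=0$ we obtain the lemma. \eop

Matching cumulants does not by itself produce a probability law. For that we need an analytic counterpart of the algebra. Let $\mathcal D$ be the space of smooth functions on $\R^n$ supported in the cube $\Omega$, with uniform convergence of all derivatives. Write $\hat g(u)=\int e^{\ip ux}g(x)\,dx$. Fix $\chi(x)=\prod_a\chi_1(x^a)\in\mathcal D$ with $\int\chi_1=1$.

\begin{lemma}\label{lem:lift}
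For each $D$ there are finitely many monomials $b_j(u)$ of degree at least $D$ such that every $g\in\mathcal D$ has a representation
\begin{equation}\label{eq:lift}
\hat g=P\hat\chi+\sum_jb_j\,\hat g_j .
\end{equation}
Here $P$ is a polynomial of degree less than $D$, and the $g_j\in\mathcal D$ are symmetric functions depending linearly and continuously on $g$.
\end{lemma}

\pf Multiplying $\hat g$ by a polynomial amounts to differentiating $g$. We can also divide. If $\hat g$ vanishes on a hyperplane $\ip eu=0$, then $g$ integrates to zero along every line parallel to $e$. Its primitive along these lines lies in $\mathcal D$, because $\Omega$ is convex. So $\hat g/\ip eu$ is the transform of an element of $\mathcal D$ that depends continuously on $g$.

Put $\Gamma_a(u)=\hat\chi_1(u_1)\cdots\hat\chi_1(u_a)\,\hat g(0,\dots,0,u_{a+1},\dots,u_n)$. The difference $\Gamma_{a-1}-\Gamma_a$ vanishes on $u_a=0$. Summing over $a$ gives $\hat g=\hat g(0)\hat\chi+\sum_au_a\hat g_a$ with $g_a\in\mathcal D$. After $D$ iterations we have (\ref{eq:lift}), except for the symmetry of the $g_j$.

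To obtain symmetry we use the Cauchy kernel from the theory of Schubert polynomials~\cite{macdonald}. Expand $\prod_{a<b}(u_a-u'_b)=\sum_l\beta_l(u)\beta_l^*(u')$ with monomials $\beta_l$. If $u'=\sigma u$ is a permutation of $u$, this product vanishes unless $\sigma$ is the identity. In that case it equals $\Delta(u)=\prod_{a<b}(u_a-u_b)$. Hence, for any $f\in\mathcal D$,
\[
\hat f(u)=\sum_l\beta_l(u)\,\frac{\sum_\sigma\operatorname{sgn}(\sigma)\,(\beta_l^*\hat f)(\sigma u)}{\Delta(u)} .
\]
Each numerator is antisymmetric, so it vanishes on all hyperplanes $u_a=u_b$. We divide by the factors of $\Delta$ one at a time; by continuity each quotient still vanishes on the remaining hyperplanes. Each fraction is thus the transform of a symmetric element of $\mathcal D$. Applying this to every $g_j$ proves the lemma. \eop

\noindent\textit{Proof of Theorem~\ref{thm:main}(b).} Take $D$ from Lemma~\ref{lem:full} and $n_0=\binom{M+D}{M}$. With $L$ and $\ell$ as before, $M\le(1-\epsilon_n)L/\ell$ gives
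\[
\ln n_0\le M\ln\frac{e(M+D)}M\le M\big(\ell+O(\ln\ell)\big)\le(1-\epsilon_n/2)L ,
\]
provided $C$ is large enough.

\textit{Choice of $\mathbf p'$.} Consider the map $\mathbf v\mapsto(Q_1,\dots,Q_D)$ on all $M\times n$ matrices. Its derivative with respect to the first $n_0$ columns is onto, unless some non-zero polynomial of degree at most $D$, without constant term, has zero gradient at all these columns. Such polynomials start out as a space of dimension $n_0-1$, and each generic column lowers the dimension until it is zero. The derivative is therefore onto for almost every $\mathbf p$.

This has two consequences. First, the values of $(Q_2,\dots,Q_D)$ on $Q_1=0$ contain an open set. By Lemma~\ref{lem:full}, for almost every $\mathbf p$ they generate all forms of degree at least $D$. Second, by the implicit function theorem, any small change of the last $n-n_0$ columns can be compensated by a small change of the first $n_0$ so that
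\begin{equation}\label{eq:match}
Q'_d=Q_d,\qquad 1\le d\le D .
\end{equation}
The resulting $\mathbf p'$ has positive entries and unit row sums. We may assume that $\mathbf p$, and hence $\mathbf p'$, has rank $M$.

\textit{Choice of $\pi'$.} Equation~(\ref{eq:match}) gives $\mathbf p'\one=\mathbf p\one$ and $\mathbf p'\mathbf p'^{\mathsf T}=\mathbf p\mathbf p^{\mathsf T}$. The spherical part $\pi_0$ thus has the same image under both matrices.

For the other part, let $W=I+\mathbf p'^{+}(\mathbf p-\mathbf p')$, where $\mathbf p'^+$ is the pseudoinverse. Then $\mathbf p'W=\mathbf p$. Let $g$ be the density of the image of $\pi_1$ under $W$, minus the density of $\pi_1$. As $\mathbf p'\to\mathbf p$ we have $g\in\mathcal D$ and $g\to0$. Moreover
\[
\hat g(\mathbf p'^{\mathsf T}t)=\hat\pi_1(\mathbf p^{\mathsf T}t)-\hat\pi_1(\mathbf p'^{\mathsf T}t).
\]
By (\ref{eq:match}) and the symmetry of $\pi_1$, the Taylor coefficients of the right-hand side vanish up to degree $D$. Since $\hat\chi(0)=1$, the polynomial in (\ref{eq:lift}) satisfies $P(\mathbf p'^{\mathsf T}t)=0$.

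Each $b_j(\mathbf p'^{\mathsf T}t)$ is a form of degree at least $D$, so it equals $H_j(Q_2,\dots,Q_D)$ for a weighted homogeneous polynomial $H_j$. The $Q_d$ do not change with $\mathbf p'$, so the coefficients of $H_j$ can be kept bounded. Let $\tilde s_d(u)=\sum_a(u_a-s_1(u)/n)^d$. These polynomials are symmetric, and $\tilde s_d(\mathbf p'^{\mathsf T}t)=Q_d(t)$ for $d\le D$. Define $\nu\in\mathcal D$ by
\[
\hat\nu=\sum_jH_j(\tilde s_2,\dots,\tilde s_D)\,\hat g_j .
\]
Then $\nu$ is symmetric, has integral zero, and tends to zero uniformly as $\mathbf p'\to\mathbf p$. It satisfies $\hat\nu(\mathbf p'^{\mathsf T}t)=\hat g(\mathbf p'^{\mathsf T}t)$. Hence the image of $\pi_1+\nu$ under $\mathbf p'$ equals the image of $\pi_1$ under $\mathbf p$.

Set $\pi'=\pi+(1-\delta)\nu$. The density of $\pi$ is bounded away from zero on $\Omega$. For $\mathbf p'$ close to $\mathbf p$, $\pi'$ is therefore an exchangeable probability law with the same support, and it gives the same law of $X$. Its coefficients $\kappa_d$ tend to those of $\pi$, so regularity is preserved. \eop

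\section{A polynomial-time deconvolution algorithm}

The estimator of Lemma~\ref{lem:unique} comes with no bound on its running time, or on how its error depends on $n$. Both can be controlled when $M$ is a power of $n$. We take the Gaussian prior of Ref.~\cite{rb} for the proportions, with equal parameters for all cell types. Thus $v_a=\sigma_p(g_a-\bar g)$, where the $g_a$ are independent standard Gaussian vectors and $\bar g$ is their mean. The law $\pi$ remains unknown.

\begin{theorem}\label{thm:alg}
Fix $0<\gamma\le1$, $K>0$ and $0<\eta<1/100$. Let $j\ge7/\gamma$ be a fixed odd integer and $k=3j$. Suppose that $n^\gamma\le M\le n$, that $\mathbf v$ is drawn as above with $n^{-K}\le\sigma_p\le1$, and that
\[
\sigma_\xi\le n^K,\qquad \E|x^1|^{2k}\le n^K,\qquad|\kappa_d|\ge n^{-K}\quad(2\le d\le k).
\]
There is an algorithm using $n^{O(1)}$ genes and $n^{O(1)}$ operations which, with probability tending to one, returns $n$ unit vectors whose cosines with $v_1,\dots,v_n$ are all at least $1-2\eta$, up to labels and one common sign. The exponents depend on $j$ and $K$.
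\end{theorem}

We use two known results. The first is a bound on Gaussian moment tensors~\cite{acs}. For independent standard Gaussian $g_a\in\R^m$ and fixed $d$,
\begin{equation}\label{eq:tensor}
\E\sup_{|u|=1}\Big|\sum_{a=1}^n\ip{g_a}{u}^d-n\mu_d\Big|=O\big(\sqrt{nm}+m^{d/2}\big),
\end{equation}
where $\mu_d$ is the $d$th moment of a standard Gaussian. The second is the polynomial-time decomposition algorithm of Ma, Shi and Steurer~\cite{mss}. Suppose a symmetric tensor of order three differs from $\sum_a\phi_a^{\otimes3}$, with orthonormal $\phi_a$, by a tensor whose matrix unfolding has operator norm $\varepsilon$. Then their algorithm returns a set within Hausdorff distance $O(\sqrt\varepsilon)$ of $\{\phi_a\}$.

Our algorithm first subtracts from each gene its mean over the samples. This restricts $t$ to the space $t_0=0$, of dimension $m=M-1$. It estimates $C_2,\dots,C_k$ there and proceeds in three steps.
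\begin{enumerate}
\item Regress $C_k$, by least squares on the unit sphere, on the products of $\omega,C_2,\dots,C_{k-1}$ of degree $k$. Call the residual $F$.
\item Form linear combinations of these products and $C_k$, with coefficients on a grid of polynomial range and inverse polynomial mesh. Regard each as a tensor of order three on $(\R^m)^{\otimes j}$ and decompose it. Reshape each output vector as an $m\times m^{j-1}$ matrix, and put its leading left singular vector on a list, with both signs.
\item Keep the listed vectors at which $F$ is at least $1-\eta$ times its maximum over the list. Return a maximal subset with pairwise inner products less than $1/2$.
\end{enumerate}
The number of products depends only on $k$, so the grid has polynomial size.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:alg}.} In this proof $g_a$ denotes the projection onto $t_0=0$, and $Q_d$ is formed from $w_a=g_a-\bar g$. Put $\theta_a=w_a/|w_a|$. With probability tending to one, and uniformly in $a\ne b$, we have $|w_a|^2=(1+o(1))m$ and $|\ip{\theta_a}{\theta_b}|\le m^{-1/3}$, and $\theta_a$ has cosine $1-o(1)$ with $v_a$. The Gram matrix of the $\theta_a^{\otimes j}$ is then within $nm^{-j/3}=o(1/n)$ of the identity in operator norm. In particular $\sum_a\ip{\theta_a}{u}^{2j}\le1+o(1)$ for unit $u$. Consequently $T=m^{-k/2}Q_k$ satisfies
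\begin{equation}\label{eq:peak}
T(u)\le\max_a\ip{\theta_a}{u}_+^{\,j}+o(1),\qquad T(u)=1+o(1)\ \text{ if }|u-\theta_a|=o(1)\text{ for some }a .
\end{equation}

We show that the regression removes the unknown law without disturbing these peaks. Suppose first that the cumulants are exact. By (\ref{eq:cum}), $F=\kappa_k\sigma_p^k(Q_k-R)$, where $R$ is the projection of $Q_k$ onto the other products of $\omega,Q_2,\dots$ of degree $k$. On the sphere put $Z_d=(Q_d-n\mu_d)/\sqrt n$. At any given $u$, the variable $Z_d(u)$ has bounded moments of every order, and
\[
Z_d(u)=\frac1{\sqrt n}\sum_a\Big(\ip{g_a}{u}^d-\mu_d-d\mu_{d-1}\ip{g_a}{u}\Big)+o_P(1).
\]
Hence $(Z_2,\dots,Z_k)$ tends to a Gaussian vector. This limit is non-degenerate, because the summands are polynomials of distinct degrees. At two points with $\ip u{u'}\to0$ the limits are independent. Two random points of the sphere are nearly orthogonal, so the spherical average of any fixed polynomial in the $Z_d$ has vanishing variance. The Gram matrix of any fixed family of distinct monomials in the $Z_d$ therefore converges in probability to a positive definite matrix.

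As $k$ is odd, $Q_k=\sqrt nZ_k$, and so $R$ has mean square $O_P(n)$. It follows that $R$ is a combination, with coefficients $O_P(\sqrt n)$, of monomials $\prod_iZ_{d_i}$ with $2\le d_i<k$ and $k':=\sum_id_i\le k$. From (\ref{eq:tensor}), the binomial formula and $|\bar g|=O_P(\sqrt{m/n})$ we get
\[
\sup_{|u|=1}|Z_d|=O_P\big(\sqrt m+m^{d/2}n^{-1/2}\big)=O_P\big(m^{d/2}\max\{m^{-d/4},n^{-1/2}\}\big).
\]
Each term of $R$ is thus uniformly of order at most
\[
\sqrt n\;m^{k'/2}\prod_i\max\{m^{-d_i/4},n^{-1/2}\}.
\]
If every maximum is attained by its first entry, this is at most $\sqrt n\,m^{k/4}=o(m^{k/2})$. Otherwise one factor cancels $\sqrt n$. Then either there is a second factor, which tends to zero, or $k'<k$. In all cases $\sup|R|=o_P(m^{k/2})$, so uniformly on the sphere
\begin{equation}\label{eq:F}
F=\kappa_k\sigma_p^km^{k/2}\,\big(T+o_P(1)\big).
\end{equation}

Next we account for the finite number of genes. The coefficients in (\ref{eq:kappa}) are combinations of mixed moments of $\pi$, with weights depending only on $d$. So the products of $\omega,C_2,\dots,C_k$ of degree $k$ are related to the corresponding monomials in the $Z_d$ by a triangular matrix of fixed size. Its entries are at most $n^{O(1)}$, and its diagonal entries at least $n^{-O(1)}$, in absolute value. The regression therefore has polynomial condition number, and $T$ is a combination of these products with polynomially bounded coefficients. By Chebyshev's inequality, polynomially many genes estimate the cumulants to any prescribed inverse polynomial accuracy. Thus (\ref{eq:F}) holds for the empirical $F$, and one point of a suitable grid gives a tensor within $o(1)$ of $T$ in Frobenius norm.

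Let $\phi_a$ be the symmetric orthonormalization of the $\theta_a^{\otimes j}$, so that $|\phi_a-\theta_a^{\otimes j}|=o(1/n)$. Then the unfolding of $T-\sum_a\phi_a^{\otimes3}$ has operator norm $o(1)$. The list in step 2 consequently contains vectors within $o(1)$ of every $\pm\theta_a$.

Let $s$ be the sign of $\kappa_k$. Since $T$ is odd, (\ref{eq:peak}) and (\ref{eq:F}) show that step 3 keeps a vector near every $s\theta_a$. They also show that every kept vector has inner product at least $1-\eta-o(1)$ with some $s\theta_a$. For $\eta<1/100$, two kept vectors have inner product above $1/2$ if they belong to the same cell type, and below $1/2$ otherwise. The output thus contains exactly one vector for each cell type. \eop

\section{Outlook}

For exchangeable cell types with a regular law, the cumulants of the data generate an algebra that depends only on the mixing proportions. We have shown that this algebra determines generic proportions, up to labels and one scale, once the number of samples exceeds $(1+o(1))\ln n/\ln\ln n$. Below that number it contains every form of high degree, and for flexible laws almost all parameters of the proportions can be changed without any effect on the data. Giving up independence in favour of symmetry thus raises the number of samples from a constant to a slowly growing function of $n$, far below the count $M>n$.

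Several questions remain. We have no bound in terms of $n$ on the number of genes needed close to the threshold, and the exponents in Theorem~\ref{thm:alg} are too large for practical use. The laws $\pi'$ of Theorem~\ref{thm:main}(b) need not be mixtures of product laws, so fewer samples may suffice within that smaller class. Finally, real cell types are related by lineage, and may be exchangeable only under the symmetries of a tree. The power sums would then be replaced by the invariants of that smaller group, and the corresponding number of samples is open.

\end{document}
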